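# The Exact Depth of Sequential Thinning for Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential thinning algorithm of Launay, Galerne and Desolneux samples a determinantal point process (DPP) by discarding, in one parallel round, the sites that would be rejected whatever happens before them. The remaining sites are then visited one at a time. We determine how far the first step can be pushed by repeating it. Let $n$ be the expected number of points and let $\alpha=3.5911\ldots$ solve $\alpha\log\alpha=\alpha+1$. We construct kernels for which, under every ordering of the ground set, every thinning schedule needs $(\alpha-o(1))\log n$ rounds. The constant is optimal: for every kernel, an explicit iteration in random order stops after at most $\alpha\log n+12$ rounds on average. This iteration is an exact sampler with polylogarithmic parallel time. In a prescribed order, one round per site may be necessary.

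*Keywords:* Determinantal point processes; Exact sampling; Thinning; Lower bound; Parallel depth

*Mathematics Subject Classification:* Primary 60G55; Secondary 68U20, 68W10

---

A determinantal point process $Y$ on $N$ sites can be drawn site by site, by comparing a uniform variable $U_k$ with the conditional probability of site $k$ given the earlier decisions. Launay, Galerne and Desolneux [15] observed that many of these comparisons do not need the earlier decisions. Because of repulsion, the conditional probability is largest when no point has been selected yet, and a site whose variable exceeds this value can be discarded at once. The surviving sites form a Bernoulli process containing $Y$, which is then thinned. The authors point out that their preprocessing can be parallelized, but regard the thinning as inherently sequential [15, Section 3.3].

Their observation can be applied again. Once some sites are decided, fewer pasts remain possible, the bounds on the conditional probabilities become tighter, and more sites are decided. We call *depth* the number of rounds needed to decide all the sites when the tightest bounds are always used. It depends on the kernel and on the order of the sites, which the user is free to choose.

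Several works study parallel sampling of DPPs. Poulson [20] parallelizes the matrix factorization behind the sequential sampler. Anari, Burgess, Tian and Vuong [3] sample exactly in parallel time $\tilde O(\sqrt N)$, or $\tilde O(\sqrt n)$ for a fixed cardinality $n$. To our knowledge these are the best published bounds for exact sampling. Polylogarithmic time is reached in [5], at the price of an error in total variation. For an arbitrary distribution given by its conditional probabilities, Anari, Gao and Rubinstein [4] run the sequential sampler in random order in $\tilde O(N^{2/3})$ rounds, and a different method needs $\tilde O(\sqrt N)$ rounds [2]. The oracle lower bound of [4] concerns general distributions and does not apply to DPPs. The lower bound for thinning due to Barthelmé, Tremblay and Amblard [6] concerns the number of independent candidates rather than the number of rounds.

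The closest analogue of our question comes from graph algorithms. The greedy maximal independent set is P-complete in a prescribed order [10]. In a random order its dependency depth is polylogarithmic [8], and Fischer and Noever [12] proved that the worst case is of order $\log N$. We also borrow two algorithmic ideas. Upper and lower processes that update each other are classical in perfect simulation of repulsive systems [13], including DPPs [11]. Iterating a sequential sampler with frozen randomness until it reaches a fixed point is the method of Liu and Yin [16] for single-site dynamics.

Our main result is a lower bound with the optimal constant. For most projection kernels of rank $n$ on $2n$ sites, the depth is at least $(\alpha-o(1))\log n$ with high probability, even if the order is chosen with full knowledge of the kernel. Here and below,
$$\alpha=3.5911\ldots \quad\text{is the solution of}\quad \alpha\log\alpha=\alpha+1 .$$
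This constant also appears in first-passage percolation on the complete graph [1]. Conversely, a random order achieves $\alpha\log n+O(1)$ rounds for every kernel, whatever its spectrum and the size of the ground set.

Section 1 collects the properties of conditional kernels that we need. Section 2 defines the depth and treats prescribed orders. The lower bound for all orders is proved in Section 3 and the matching algorithm is given in Section 4. Section 5 discusses the scope of these results.

## 1. DPPs and their Sequential Sampling

Let $\mathcal Y=\{1,\dots,N\}$ and $[k]=\{1,\dots,k\}$. For a matrix $H$, we write $H_{A\times B}$ for its submatrices and $H_A=H_{A\times A}$. The diagonal matrix with ones on $A$ and zeros elsewhere is $I^A$, and $\overline A=\mathcal Y\setminus A$. Inequalities between Hermitian matrices refer to the positive semi-definite order. A *kernel* is a Hermitian matrix with $0\le K\le I$, and $Y\sim\mathrm{DPP}(K)$ means that $\mathbb P(A\subset Y)=\det K_A$ for all $A$. We set $n=\operatorname{tr}K=\mathbb E|Y|$.

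We use two known facts.

* **(F1)** For $T\subset\mathcal Y$, the variable $|Y\cap T|$ is distributed as a sum of $|T|$ independent Bernoulli variables [14, Theorem 7].
* **(F2)** If two kernels satisfy $H\le H'$, then $\mathrm{DPP}(H')$ stochastically dominates $\mathrm{DPP}(H)$. See [9, Theorem 4.13], which extends [17].

A *history* on $S\subset\mathcal Y$ is a subset $A\subset S$. It is *possible* if $\mathbb P(Y\cap S=A)>0$. Put $T=\overline S$ and $B=S\setminus A$. The formula for the distribution of a DPP [15, Section 2.1], applied to $Y\cap(S\cup C)$, gives
$$\mathbb P(Y\cap S=A,\ C\subset Y)=(-1)^{|B|}\det\big((K-I^B)_{S\cup C}\big),\qquad C\subset T .$$
By Schur's formula, given a possible history, $Y\cap T$ is a DPP with kernel
$$K^{S,A}=K_T-K_{T\times S}\big((K-I^{B})_S\big)^{-1}K_{S\times T}. \tag{1}$$
One has $0\le K^{S,A}\le I$, since the principal minors of $K^{S,A}$ and $I-K^{S,A}$ are probabilities.

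We extend (1) to impossible histories. For $0<\varepsilon<1/2$, the kernel $K_\varepsilon=(1-2\varepsilon)K+\varepsilon I$ satisfies $0<K_\varepsilon<I$, so all its histories are possible. The entries of $K_\varepsilon^{S,A}$ are bounded rational functions of $\varepsilon$. We may therefore define $K^{S,A}$ as their limit when $\varepsilon\to0$. This agrees with (1) for possible histories.

The next lemma says that changing one decision moves at most one unit of mass. It is a matrix form of the stochastic covering property [19].

**Lemma 1** (Influence of the history)**.** *For $A\subset A'\subset S$,*
$$K^{S,A'}\le K^{S,A},\qquad \operatorname{tr}\big(K^{S,A}-K^{S,A'}\big)\le|A'\setminus A|,\qquad \operatorname{tr}K^{S,\emptyset}\le n .$$

*Proof.* By taking limits, we may assume $0<K<I$. For the first two claims it suffices to treat $A'=A\cup\{j\}$ with $j\notin A$. Let $H=K^{S\setminus\{j\},A}$, $x=H(j,j)\in(0,1)$ and $v=H_{T\times\{j\}}$. Taking the Schur complement in two steps gives
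$$K^{S,A'}=H_T-\frac{vv^*}{x},\qquad K^{S,A}=H_T+\frac{vv^*}{1-x}.$$
The difference is $vv^*/(x(1-x))\ge0$. Since $H^2\le H$, we have $x^2+\|v\|^2\le x$, so its trace is at most $1$.

It follows that $\operatorname{tr}K^{S,\emptyset}\le|A|+\operatorname{tr}K^{S,A}=\mathbb E(|Y|\mid Y\cap S=A)$ for every $A\subset S$. Averaging over $Y\cap S$ gives the last claim. ∎

Once an order $\sigma$ of the sites is chosen, we relabel them $1,\dots,N$ accordingly. For $A\subset\mathcal Y$, set
$$p_k(A)=K^{[k-1],\,A\cap[k-1]}(k,k).$$
This function depends only on $A\cap[k-1]$, and it is nonincreasing in $A$ by Lemma 1. Let $U_1,\dots,U_N$ be independent and uniform on $(0,1]$. The sequential sampler defines $Y\sim\mathrm{DPP}(K)$ recursively by
$$k\in Y\iff U_k\le p_k(Y). \tag{2}$$

Let $q_k^*$ be the maximum of $p_k$ over the possible histories on $[k-1]$. The optimal Bernoulli process of [15, Section 3.2] can be realized as $X=\{k:U_k\le q_k^*\}$. Rule (2) then keeps a point $k$ of $X$ with probability $p_k(Y)/q_k^*$, which is sequential thinning.

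## 2. Depth of Sequential Thinning

### 2.1. General Framework

Fix $K$, the order and the variables $U_k$. A set $C\subset[k-1]$ is a *certificate* for site $k$ if the test $U_k\le p_k(A)$ has the same outcome for all possible histories $A\subset[k-1]$ that agree with $Y$ on $C$. Every superset of a certificate in $[k-1]$ is a certificate. The sites discarded by the Bernoulli step of [15] have the empty certificate.

A *thinning schedule* assigns to each site a round $\tau(k)\in\{1,2,\dots\}$ such that $\{j<k:\tau(j)<\tau(k)\}$ is a certificate for $k$. The schedule may depend on $K$ and on all the $U_k$, and we do not charge for finding it.

**Definition 1** (Depth)**.** The depth $R=R(K,\sigma)$ is the minimum of $\max_k\tau(k)$ over all thinning schedules.

The best schedule decides each site as early as it can. Define the sets of *undecided* sites by $G^0=\mathcal Y$ and
$$G^{m+1}=\{k:\ [k-1]\setminus G^m\text{ is not a certificate for }k\}.$$
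By induction, $G^{m+1}\subset G^m$ and $G^m\cap[m]=\emptyset$. Moreover, $G^m\cap[k]$ is determined by $U_1,\dots,U_k$.

**Proposition 1** (Optimal schedule)**.** *One has $R=\min\{m:G^m=\emptyset\}\le N$.*

*Proof.* The map $k\mapsto\min\{m:k\notin G^m\}$ is a schedule. Conversely, let $\tau$ be any schedule. We show by induction that $G^m\subset\{\tau>m\}$, which is clear for $m=0$. If $\tau(k)\le m+1$, the sites $j<k$ with $\tau(j)<\tau(k)$ lie outside $G^m$. Hence $[k-1]\setminus G^m$ contains a certificate, and $k\notin G^{m+1}$. ∎

### 2.2. Prescribed Orders

The algorithm of [15] takes the sites in the order in which they are given. In that case, repeating the Bernoulli step may bring no parallelism at all.

**Proposition 2** (One round per site)**.** *For every integer $n\ge1$ and every $\delta>0$, there is a real projection kernel of rank $n$ on $N=2n$ sites such that, in the natural order, $\mathbb P(R=N)\ge1-\delta$.*

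*Proof.* Let $e_1,\dots,e_n$ be the canonical basis of $\mathbb R^n$, let $e_{n+1}=0$, and let $\rho>0$. Let $V$ be the $N\times n$ matrix with rows
$$v_{2j-1}=e_j,\qquad v_{2j}=\rho(e_j+e_{j+1}),$$
and put $K=V(V^tV)^{-1}V^t$. A set $A$ of size $n$ has probability $\det(V_{A\times[n]})^2/\det(V^tV)$, so the possible samples are the bases. The set $A_0$ of odd sites has probability $1/\det(V^tV)\ge e^{-2n\rho^2}$, which exceeds $1-\delta$ for small $\rho$.

Suppose that $Y=A_0$ and let $k<N$. The history $A=(A_0\cap[k])\triangle\{k\}$ on $[k]$ is possible, because $A_0\triangle\{k,k+1\}$ is a basis.

* If $k=2j-1$, the only remaining row with a nonzero $j$-th coordinate is $v_{2j}$, and no selected row has one. Hence $p_{k+1}(A)=1$.
* If $k=2j$, the selected rows $v_{2j-1}$ and $v_{2j}$ span $v_{2j+1}$. Hence $p_{k+1}(A)=0$.

In both cases, changing the status of $k$ alone reverses the decision at $k+1$. Every certificate for $k+1$ thus contains $k$, and every schedule is strictly increasing. ∎

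For worst-case values of the $U_k$, there is also an obstruction that applies to arbitrary algorithms and to well-conditioned kernels.

**Proposition 3** (P-hardness)**.** *Given a rational kernel with eigenvalues in $[7/16,9/16]$, deciding whether a given site belongs to the output of (2) for $U_1=\dots=U_N=1/2$ is P-hard.*

*Proof.* We reduce from the lexicographically first maximal independent set, which is P-complete [10]. Let $W$ be the adjacency matrix of a graph on $\mathcal Y$, and let $d_k$ be the number of neighbours of $k$ in $[k-1]$. Put $\rho=1/(32N^2)$ and
$$K=\tfrac12I+Z,\qquad Z=\rho W+2\rho^2\operatorname{diag}(1-d_k).$$
Then $\|Z\|\le2\rho N=1/(16N)$.

For a history $A$ on $S=[k-1]$, the matrix inverted in (1) is $\frac12\Sigma+Z_S$, where $\Sigma$ is diagonal with entries $1$ on $A$ and $-1$ on $S\setminus A$. Its inverse differs from $2\Sigma$ by at most $8\|Z\|\le1/(2N)$ in norm. If $k$ has $r$ neighbours in $A$, this gives
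$$\big|p_k(A)-\tfrac12-\rho^2(2-4r)\big|\le\rho^2/2 .$$
So $k$ is selected exactly when $r=0$, which is the greedy rule. ∎

Both obstructions rely on a bad order. We now let the user choose the order.

## 3. Lower Bound for Every Order

In this section $n$ is an integer, $N=2n$ and $M_0=(\log N)^6$. We look for a kernel that spreads the effect of a change in the history evenly over the unvisited sites. The difficulty is to obtain this for all $N!$ orders, up to a time when very few sites remain. We use the fact that the law of $Y$ does not depend on the order, so that only the histories close to a typical sample have to be controlled.

### 3.1. Conditional Kernels of a Random Projection

Let $S\subset\mathcal Y$ and $M=N-|S|\ge1$. We call a history $A\subset S$ *regular* if it satisfies the following two conditions.

(a) One has $2M/5\le n-|A|\le3M/5$.

(b) For every $A'\subset S$ with $|A\triangle A'|\le M/4$ and every $J\subset\overline S$,
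$$\Big|\operatorname{tr}\big((K^{S,A'})_J\big)-\frac{|J|}{M}\big(n-|A'|\big)\Big|\le M^{3/5}. \tag{3}$$

Given an order, let $\mathcal E_k$ be the event that $Y\cap[k]$ is a regular history on $[k]$. A *random projection* is a matrix $QI^{[n]}Q^t$, where $Q$ is Haar distributed on $SO(N)$.

**Proposition 4** (Regularity in every order)**.** *There are numbers $\delta_n\to0$ and sets $\mathcal K_n$ of real projections of rank $n$, containing a random projection with probability tending to $1$, such that every $K\in\mathcal K_n$ has the following properties.*

1. *A history $A\subset S$ is possible if and only if $0\le n-|A|\le N-|S|$.*
2. *For every order, $\mathbb P(\mathcal E_k\text{ holds for all }k\le N-M_0)\ge1-\delta_n$.*

*Proof.* Let $K$ be a random projection. Almost surely all its principal minors of size $n$ are positive, which gives the first property. For a possible history, $K^{S,A}$ has trace $n-|A|$, since $|Y|=n$.

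Consider the triples $(T,J,D)$ with $M=|T|\ge M_0$, $J\subset T$, $D\subset S=\overline T$ and $|D|\le M$. Say that $y\subset\mathcal Y$ *fails* at $(T,J,D)$ if the history $A'=(y\cap S)\triangle D$ is possible and violates (3). Call $y$ *bad* if it fails at some triple. This notion does not involve any order.

Fix a triple. Let $O$ be Haar distributed on $SO(M)$ and independent of $K$, and conjugate $K$ by the rotation acting as $O$ on $T$ and as the identity on $S$. This preserves the law of $K$ and leaves $K_S$ unchanged. By (1), it replaces $K^{S,A'}$ by $OK^{S,A'}O^t$. Lemma 4 in Appendix A therefore shows that, for each fixed possible history $A'$,
$$\mathbb P\big(A'\text{ violates (3) for }J\ \big|\ K_S\big)\le2e^{-c_0M^{6/5}} .$$

Now draw $Y\sim\mathrm{DPP}(K)$. The probabilities $\mathbb P(Y\cap S=A\mid K)$ depend only on $K_S$ and sum to $1$ over $A\subset S$. Multiply the last bound, taken at $A'=A\triangle D$, by these probabilities, then sum and take expectations. Under the joint law of $(K,Y)$, we obtain
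$$\mathbb P\big(Y\text{ fails at }(T,J,D)\big)\le2e^{-c_0M^{6/5}} .$$
For a given $M$ and $N\ge3$, there are at most $N^M2^M(N+1)^M\le N^{3M}$ triples. As $M^{1/5}\ge(\log N)^{6/5}$,
$$\mathbb P(Y\text{ is bad})\le\zeta_n:=\sum_{M\ge M_0}2\exp\big(3M\log N-c_0M^{6/5}\big)\longrightarrow0 .$$

Let $\mathcal K_n$ be the set of projections that have the first property and satisfy
$$\mathbb P(Y\text{ is bad}\mid K)\le\sqrt{\zeta_n},\qquad \max_i|K(i,i)-\tfrac12|\le\tfrac1{20}.$$
Markov's inequality and Lemma 4 with $|J|=1$ show that $\mathbb P(K\in\mathcal K_n)\to1$.

Fix $K\in\mathcal K_n$ and an order, and let $T$ consist of the last $M$ sites. The variable $|Y\cap T|=n-|Y\cap\overline T|$ has mean in $[0.45M,0.55M]$. By (F1) and Hoeffding's inequality, (a) fails for $Y\cap\overline T$ with probability at most $2e^{-M/200}$. If (a) holds, all the histories $A'$ in (b) are possible, so (b) holds unless $Y$ is bad. We may thus take $\delta_n=\sqrt{\zeta_n}+\sum_{M\ge M_0}2e^{-M/200}$. ∎

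### 3.2. Propagation of Undecided Sites

Fix $K\in\mathcal K_n$ and an order. Let $\mathcal F_k$ be the $\sigma$-field generated by $U_1,\dots,U_k$, and put
$$g_m(k)=|G^m\cap[k]| .$$
Both $g_m(k)$ and $\mathcal E_k$ are $\mathcal F_k$-measurable. The next lemma shows that the sites left undecided by round $m$ prevent later sites from being decided in round $m+1$.

**Lemma 2** (One block)**.** *Let $M=N-k$, $1\le h\le M/10$ and $J=\{k+1,\dots,k+h\}$. On the event $\mathcal E_k$, for every $m\ge0$,*
$$\mathbb E\big(|G^{m+1}\cap J|\ \big|\ \mathcal F_k\big)\ge\frac hM\min\Big\{g_m(k),\frac M4\Big\}-3M^{3/5}.$$

*Proof.* Condition on $\mathcal F_k$, and write $S=[k]$ and $A=Y\cap S$. Choose $D\subset G^m\cap S$ of size $d=\min\{g_m(k),\lfloor M/4\rfloor\}$, and set
$$A^-=A\setminus D,\qquad A^+=A\cup D .$$
Then $|A^+|-|A^-|=d$.

Let $j\in J$. For every $B\subset\{k+1,\dots,j-1\}$, condition (a) gives
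$$M/20\le n-|A^\pm\cup B|\le17M/20\le N-j+1 .$$
Hence both histories $A^\pm\cup B$ on $[j-1]$ are possible. Put $Y'=Y\setminus S$. For $B=Y'\cap[j-1]$, both histories agree with $Y$ on $[j-1]\setminus G^m$. Consequently $j\in G^{m+1}$ as soon as
$$p_j(A^+\cup Y')<U_j\le p_j(A^-\cup Y').$$
These two thresholds are $\mathcal F_{j-1}$-measurable, so
$$\mathbb P(j\in G^{m+1}\mid\mathcal F_k)\ge\mathbb E\big(p_j(A^-\cup Y')-p_j(A^+\cup Y')\ \big|\ \mathcal F_k\big). \tag{4}$$

The conditional law of $Y'$ is $\mathrm{DPP}(K^{S,A})$. Let $Y^\pm\sim\mathrm{DPP}(K^{S,A^\pm})$. By Lemma 1 and (F2), $Y^-$ dominates $Y'$, which dominates $Y^+$. Since $p_j$ is nonincreasing,
$$\begin{aligned}
\mathbb E\,p_j(A^-\cup Y')&\ge\mathbb E\,p_j(A^-\cup Y^-)=K^{S,A^-}(j,j),\\
\mathbb E\,p_j(A^+\cup Y')&\le\mathbb E\,p_j(A^+\cup Y^+)=K^{S,A^+}(j,j).
\end{aligned}$$
The equalities are the tower property for the process conditioned on the history $A^\pm$.

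We insert these bounds in (4), sum over $j\in J$, and apply (3) to $A^-$ and $A^+$. The expectation in the statement is then at least $hd/M-2M^{3/5}$. The integer part in the definition of $d$ costs at most $1$. ∎

We now group the blocks into stages, each covering a fixed fraction of the remaining sites. Fix $\theta\in[3/4,1)$ and $\beta,\eta\in(0,1)$, and put
$$\gamma=1-\theta,\qquad\mu_i=\theta^iN,\qquad k_i=N-\lfloor\mu_i\rfloor,\qquad i_*=\max\{i:\mu_i\ge N^\beta\}.$$

**Lemma 3** (One stage)**.** *With probability tending to $1$ as $n\to\infty$, uniformly in $K\in\mathcal K_n$ and in the order, one has for all $0\le i<i_*$ and $m\ge0$*
$$g_{m+1}(k_{i+1})\ge g_{m+1}(k_i)+\gamma\min\Big\{g_m(k_i),\frac{\mu_i}8\Big\}-\eta\mu_i. \tag{5}$$

*Proof.* The claim is trivial for $m\ge N$. Fix $i<i_*$ and $m<N$, and write $\mu=\mu_i$ and $d=\min\{g_m(k_i),\mu/8\}$.

Cut $\{k_i+1,\dots,k_{i+1}\}$ into $r$ consecutive blocks of length $h=\lfloor\mu^{4/5}\rfloor$ and a remainder shorter than $h$. Then $\gamma\mu-1-h\le rh\le\mu$ and $r\le2\mu^{1/5}$. At the start of each block, the number $M$ of unvisited sites lies in $[\mu/2,\mu]$. For large $n$ it satisfies $M\ge M_0$ and $h\le M/10$.

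Let $\xi_l\in[0,h]$ be the number of sites of $G^{m+1}$ in the $l$-th block, and let $\bar\xi_l$ be its conditional expectation at the start of that block. If all the events $\mathcal E_k$ with $k\le N-M_0$ hold, Lemma 2 gives, for large $n$,
$$\sum_{l=1}^r\bar\xi_l\ge r\Big(\frac{hd}\mu-3\mu^{3/5}\Big)\ge\gamma d-8\mu^{4/5}\ge\gamma d-\frac{\eta\mu}2 .$$

Each $\xi_l$ is determined at the end of its block, so the variables $\xi_l-\bar\xi_l$ are martingale differences. By the Azuma–Hoeffding inequality,
$$\mathbb P\Big(\sum_{l=1}^r(\xi_l-\bar\xi_l)\le-\frac{\eta\mu}2\Big)\le\exp\Big(-\frac{\eta^2\mu^2}{2rh^2}\Big)\le\exp\Big(-\frac{\eta^2N^{\beta/5}}2\Big).$$
Since $g_{m+1}(k_{i+1})-g_{m+1}(k_i)\ge\sum_l\xi_l$, Proposition 4 and a union bound over the $O(N\log N)$ pairs $(i,m)$ finish the proof. ∎

### 3.3. The Lower Bound

The minimum in (5) reflects that the uncertainty cannot exceed the number of remaining sites. We follow a population of undecided sites small enough for this cap never to be reached.

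**Theorem 1** (Lower bound for every order)**.** *For every $a<\alpha$,*
$$\lim_{n\to\infty}\ \inf_{K\in\mathcal K_n}\ \min_\sigma\ \mathbb P\big(R(K,\sigma)\ge a\log n\big)=1 .$$

*Proof.* Choose $a'\in(1,\alpha)$ and $\beta\in(0,1)$ such that $(1-\beta)a'>a$. Since $a'<\alpha$, we have $1-\log a'+1/a'>0$. By Stirling's formula, there is an integer $b\ge1$ such that $\ell=b/a'$ satisfies $\ell^b/b!>2e^{-\ell}$.

For an integer $s$, let $\theta=e^{-\ell/s}$ and $\gamma=1-\theta$. Then $\binom sb\gamma^b\to\ell^b/b!$ as $s\to\infty$. We fix $s$ so large that $\theta\ge3/4$ and
$$\binom sb\gamma^b\ge2\theta^s. \tag{6}$$
Finally, set $c=\gamma\,\theta^s2^{-s}/8$ and $\eta=c\,\theta^s2^{-s}$. None of these constants depends on $n$.

We work on the event of Lemma 3 and claim that, whenever $i+s\le i_*$,
$$g_m(k_i)\ge c\mu_i\quad\Longrightarrow\quad g_{m+b}(k_{i+s})\ge c\mu_{i+s}. \tag{7}$$
Assume the left-hand side and put $u_t(q)=g_{m+q}(k_{i+t})/\mu_i$. We prove by induction on $t\le s$ that
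$$u_t(q)\ge c\binom tq\gamma^q-(2^t-1)\eta\qquad\text{for all }q\ge0. \tag{8}$$
This holds for $q=0$ because $g_m$ is nondecreasing, and it is trivial for $t=0$ and $q\ge1$. For $t<s$ and $q\ge1$, inequality (5) gives
$$u_{t+1}(q)\ge u_t(q)+\gamma\min\{u_t(q-1),\theta^t/8\}-\eta .$$
The right-hand side of (8) never exceeds $c2^s\le\theta^t/8$. So the minimum is bounded below by the right-hand side of (8) at $(t,q-1)$. Pascal's rule yields
$$u_{t+1}(q)\ge c\binom{t+1}q\gamma^q-2(2^t-1)\eta-\eta,$$
which is (8) at $t+1$. Taking $(t,q)=(s,b)$ and using (6), we get $u_s(b)\ge2c\theta^s-2^s\eta=c\theta^s$. This proves (7).

Initially, $g_0(k_1)=k_1\ge\gamma N\ge c\mu_1$. By (7), $G^{jb}$ is nonempty whenever $1+js\le i_*$. Since $i_*=\lfloor(1-\beta)(s/\ell)\log N\rfloor$, Proposition 1 gives
$$R>b\Big\lfloor\frac{i_*-1}s\Big\rfloor=(1-\beta)a'\log N-O(1).$$
This exceeds $a\log n$ for large $n$. ∎

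By conditioning, the theorem also covers random orders that depend on $K$ and are independent of the $U_k$. It extends to every $N\ge2n$ by adding zero rows and columns to $K$, because the new sites belong to no possible history.

The conclusion also holds for some kernels with $0<K<I$. Indeed, fix $K\in\mathcal K_n$ and an order. Almost surely, no $U_k$ equals one of the finitely many values of $p_k$. For small $\varepsilon$, the kernel $K_\varepsilon$ then gives the same decisions as $K$ on all the histories possible for $K$, so that $R(K_\varepsilon,\sigma)\ge R(K,\sigma)$. As there are finitely many orders, one $\varepsilon>0$ makes this inequality hold with probability at least $1-1/n$ for each of them.

## 4. Iterated Thinning Algorithm

### 4.1. The Algorithm and its Number of Rounds

We now show that the constant $\alpha$ is attained, without any search for certificates. Define
$$\Phi(A)=\{k\in\mathcal Y:\ U_k\le p_k(A)\}.$$

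> **Algorithm 1.** Iterated thinning of a DPP with kernel $K$
>
> 1. Draw a uniformly random order of the sites, and independently $U_1,\dots,U_N$.
> 2. Set $X^0=\emptyset$.
> 3. For $m=1,2,\dots$, compute $X^m=\Phi(X^{m-1})$, treating all sites in parallel. If $X^m=X^{m-1}$, return this set.

When $I-K$ is invertible, $X^1$ is exactly the Bernoulli process of [15]. Let $R^+$ be the number of rounds performed in Step 3, and let $\Delta^m=X^m\triangle X^{m-1}$.

**Proposition 5** (Exactness)**.** *For every order, $X^m\subset Y$ for even $m$ and $X^m\supset Y$ for odd $m$. Algorithm 1 returns the set $Y$ defined by (2), and $R\le R^+\le N+1$.*

*Proof.* The map $\Phi$ reverses inclusions and $\Phi(Y)=Y$, which gives the first claim. In particular, $X^m=X^{m-1}$ forces $X^m=Y$. By induction, $X^m$ agrees with $Y$ on $[m]$, so $R^+\le N+1$.

It remains to show that $G^m\subset\Delta^m$ for $m\ge1$. If $k\in G^1$, then $U_k\le p_k(\emptyset)$, so $k\in\Delta^1$. Assume that $G^m\subset\Delta^m$. A history on $[k-1]$ that agrees with $Y$ outside $G^m$ then lies between $X^{m-1}\cap[k-1]$ and $X^m\cap[k-1]$. If $k\notin\Delta^{m+1}$, these two sets give the same decision at $k$. By monotonicity, so does every history between them, and $k\notin G^{m+1}$. ∎

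**Theorem 2** (Matching upper bound)**.** *For every kernel $K$ with trace $n$ and every integer $m\ge1$,*
$$\mathbb P(R^+>m+1)\le4n\,e^{-m/\alpha}.$$
*In particular, $\mathbb E R^+\le\alpha\log n+12$ when $n\ge1$.*

*Proof.* Let $S_k$ be the random set of the first $k$ sites, and put $f_m(k)=\mathbb E|\Delta^m\cap S_k|$. Condition on the first $k$ sites, their order and their uniform variables. This determines $X^m\cap S_k$ for all $m$. The next site is uniform among the $N-k$ others, and its uniform variable is independent of the past.

The next site thus belongs to $\Delta^1$ with conditional probability $\operatorname{tr}K^{S_k,\emptyset}/(N-k)$. Since $X^{m-1}$ and $X^m$ are nested, it belongs to $\Delta^{m+1}$ with conditional probability
$$\frac1{N-k}\,\Big|\operatorname{tr}\big(K^{S_k,\,X^m\cap S_k}-K^{S_k,\,X^{m-1}\cap S_k}\big)\Big| .$$
Lemma 1 gives
$$f_1(k+1)-f_1(k)\le\frac n{N-k},\qquad f_{m+1}(k+1)-f_{m+1}(k)\le\frac{f_m(k)}{N-k}.$$
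Let $t_k=\sum_{j=0}^{k-1}1/(N-j)$. Using $t_{k+1}^{m+1}-t_k^{m+1}\ge(m+1)t_k^m/(N-k)$, we obtain by induction
$$f_m(k)\le n\,t_k^m/m!\,. \tag{9}$$

Put $L=m/\alpha$, and let $k\le N$ be the largest index with $t_k\le L$. If $k<N$, then $L<t_{k+1}\le1+\log\frac N{N-k}$. So in all cases $(N-k)/N\le e^{1-L}$. The sample $Y$ has the same law for every order, hence it is independent of the order, and
$$\mathbb P(Y\not\subset S_k)\le n(N-k)/N\le ne^{1-L}.$$

Suppose that $Y\subset S_k$ and $\Delta^m\cap S_k=\emptyset$. Then $X^{m-1}$ and $X^m$ both agree with $Y$ on $S_k$. The one with even index is contained in $Y$, so it equals $Y$. It follows that $X^m=X^{m+1}=Y$. Therefore, by (9),
$$\mathbb P(R^+>m+1)\le ne^{1-L}+nL^m/m!\,.$$
The definition of $\alpha$ gives $L^m/m!\le(e/\alpha)^m=e^{-m/\alpha}$, and the first claim follows from $1+e<4$.

With $m_0=\lceil\alpha\log(4n)\rceil$, summing the tail gives
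$$\mathbb ER^+\le m_0+1+(1-e^{-1/\alpha})^{-1}\le\alpha\log n+12 .$$
∎

The best order does at least as well as a random one, so Theorems 1 and 2 together determine the worst-case depth.

**Corollary 1** (Exact depth)**.** *As the integer $n$ tends to infinity, uniformly in $N\ge2n$,*
$$\sup_{K:\ \operatorname{tr}K=n}\ \min_\sigma\ \mathbb E\,R(K,\sigma)=(\alpha+o(1))\log n ,$$
*where the supremum is over all kernels on $N$ sites.*

### 4.2. Computational Complexity

We count exact arithmetic operations, comparisons and draws of uniform variables at unit cost. If $0<K<I$, one round is a single factorization: the pivots of Gaussian elimination on $K-I^{\overline A}$ are the numbers $p_k(A)-\mathbf 1_{\{k\notin A\}}$.

For a general kernel, with $B=[k-1]\setminus A$,
$$p_k(A)=\lim_{\varepsilon\to0}\frac{\det\big((K_\varepsilon-I^B)_{[k]}\big)}{\det\big((K_\varepsilon-I^B)_{[k-1]}\big)} .$$
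Both determinants are polynomials in $\varepsilon$ of degree at most $N$. The limit is the ratio of their coefficients at the lowest degree present in the denominator. Berkowitz's algorithm [7] computes a determinant in parallel time $O(\log^2N)$ with polynomially many processors, and interpolation gives the coefficients within the same bound. The random order is obtained by sorting uniform variables.

**Corollary 2** (Exact parallel sampling)**.** *Every DPP with a Hermitian kernel can be sampled exactly in expected parallel time $O(\log^2N\,\log(n+2))$, with polynomially many processors and without eigendecomposition.*

## 5. Discussion

The Bernoulli process of [15] is the first term of a sequence that encloses the sample alternately from above and from below. In a prescribed order, deciding all the sites can take $N$ rounds. In a random order it takes at most $\alpha\log n+O(1)$ rounds on average. In the worst case, no choice of order and no sharper bound on the conditional probabilities improves the constant $\alpha$.

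Theorem 1 concerns thinning schedules, in which each decision is certified by the decisions of previous rounds. It does not bound the parallel time of samplers built on other principles. Corollary 2 reduces parallel time but not total work, since each round costs at least one factorization in our implementation.

The kernels of Theorem 1 have eigenvalues equal or very close to $1$. It remains open whether the optimal depth is $o(\log n)$ when the largest eigenvalue stays bounded away from $1$, which is the regime where the Bernoulli process of [15] is guaranteed to have $O(n)$ points on average.

## Appendix A. Concentration on the Rotation Group

We use the following standard inequality [18, Theorem 5.17]. There is an absolute constant $c_1>0$ such that, if $O$ is Haar distributed on $SO(M)$ with $M\ge4$ and $F$ is $\Lambda$-Lipschitz for the Frobenius norm, then
$$\mathbb P\big(|F(O)-\mathbb EF(O)|>t\big)\le2e^{-c_1Mt^2/\Lambda^2}.$$

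**Lemma 4** (Partial traces)**.** *Let $H$ be a real symmetric $M\times M$ matrix with $0\le H\le I$, and let $\emptyset\ne J\subset[M]$. With $c_0=c_1/4$,*
$$\mathbb P\Big(\Big|\operatorname{tr}\big((OHO^t)_J\big)-\frac{|J|}M\operatorname{tr}H\Big|>t\Big)\le2e^{-c_0Mt^2/|J|}\le2e^{-c_0t^2}.$$

*Proof.* The partial trace equals $\|I^JOH^{1/2}\|_F^2$. The norm is a $1$-Lipschitz function of $O$ bounded by $\sqrt{|J|}$, so its square is $2\sqrt{|J|}$-Lipschitz. Each row of $O$ is uniform on the sphere, so the mean is $|J|\operatorname{tr}H/M$. ∎
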